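# Valid inequalities in combinatorial auctions: tight examples for bounded right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming relaxation of a combinatorial auction is commonly strengthened by clique inequalities and other valid inequalities. We determine how much this can achieve in the worst case. Consider auctions with $m$ assets in which each bidder wins at most one bid, and add to the relaxation *all* valid inequalities with integer coefficients and right-hand side at most $r$. For $r=o(\log m)$ the worst-case integrality gap is $(1+o(1))\sqrt m/(r+1)$. In particular, the clique inequalities together improve the worst case by a factor of two, and asymptotically by no more. For every fixed $\varepsilon>0$ and $1\le r\le m^{1-\varepsilon}$ the gap is $\Theta\big(\sqrt m/r+\sqrt{m/(r\log m)}\big)$, so the rate of improvement changes at $r\approx\log m$. The examples have unit prices and polynomially many bids, and no complexity assumption is used. They also give lower bounds for rounds of Chvátal–Gomory cuts.

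**Keywords:** combinatorial auctions, set packing problem, clique inequalities, integrality gap, finite planes

**AMS subject classification:** 90C27, 90C57, 91B26

## 1. Introduction

An electronic market that accepts bids on bundles has to solve a set packing problem before it can announce the winners. Standard software does this by branch and bound, and its success depends on the bounds delivered by a linear program. When these bounds are weak, the usual remedy is to add valid inequalities.

Our starting point is the paper of van Hoesel and Müller [9]. They formulate the auction in which a bidder wins at most one bid as an integer program, and report that general instances are much harder for a solver than instances with interval bids. As a remedy they propose clique inequalities, and further inequalities derived from them. Their example is a set of three assets with a bid on each pair, of which only one can win.

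There is good reason for this proposal. With $m$ assets the plain relaxation can overestimate the revenue by a factor of about $\sqrt m$, but the classical examples are finite planes in which any two bids conflict. One clique inequality solves such an example completely. We ask what remains of the factor $\sqrt m$ when every clique inequality is added or, more generally, every valid inequality with integer coefficients and right-hand side at most $r$.

We show that for $r=o(\log m)$ the remaining factor is
$$(1+o(1))\,\frac{\sqrt m}{r+1}.$$
The lower bound comes from an affine plane in which a vanishing fraction of the points is split into copies. It has about $\sqrt m$ bidders. The strengthened relaxation serves each of them almost completely, while no allocation serves more than $r+1$. For $\log m\le r\le m^{1-\varepsilon}$, with $\varepsilon>0$ fixed, the answer is different, namely $\Theta(\sqrt{m/(r\log m)})$. Here the lower bound comes from random bundles. One exchange argument gives the matching upper bound in both ranges, for arbitrary nonnegative prices.

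## 2. Combinatorial auctions

An auction has a set $S$ of $m$ assets, a set of bidders, and finitely many bids. A bid $T$ belongs to one bidder and offers a price $b_T\ge0$ for a nonempty bundle $S_T\subseteq S$. Two bids *conflict* if they have an asset or the bidder in common, so every bid conflicts with itself. Otherwise they are *compatible*. A *packing* is a family of pairwise compatible bids, and the auctioneer seeks a packing of maximum total price.

For a family $\mathcal F$ of bids, $\nu(\mathcal F)$ denotes the largest size of a packing contained in $\mathcal F$. For a vector $x$ we write $x(\mathcal F)=\sum_{T\in\mathcal F}x_T$. The relaxation used in [9] maximizes $b\cdot x$ over the polytope $P$ given by
$$\sum_{T:\,v\in S_T}x_T\le1\quad\text{for every asset }v,\tag{1}$$
$$\sum_{T\text{ a bid of }i}x_T\le1\quad\text{for every bidder }i,\tag{2}$$
and $x\ge0$. An inequality $a\cdot x\le\beta$ is *valid* if the incidence vector of every packing satisfies it. Examples are the *rank inequalities* $x(\mathcal F)\le\nu(\mathcal F)$. Those with $\nu(\mathcal F)=1$ are the *clique inequalities*.

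The rest of the paper is organized as follows. Section 3 defines the strengthened relaxations, reviews earlier work, and proves one upper and two lower bounds. Section 4 combines the bounds and applies them to cutting plane methods. Section 5 lists what remains open.

## 3. Integrality gaps in combinatorial auctions

For an integer $r\ge0$, let $P_r$ be the set of points of $P$ that satisfy every valid inequality $a\cdot x\le\beta$ with $a$ and $\beta$ integral and $\beta\le r$. Then $P_0=P$, and $P_1$ is $P$ with all clique inequalities added. Define
$$\Gamma_r(m)=\sup\ \frac{\max\{b\cdot x\mid x\in P_r\}}{\max\{b(M)\mid M\text{ a packing}\}},$$
where the supremum is over all auctions with at most $m$ assets and positive optimum. **Throughout, $p=r+1$.**

Our examples withstand a larger class of inequalities. Call a valid inequality $a\cdot x\le\beta$ *$r$-narrow* if $a$ is a nonnegative real vector whose support $\mathcal F$ has $\nu(\mathcal F)\le r$. No bound is placed on $\beta$.

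A point of $P$ that satisfies all $r$-narrow inequalities lies in $P_r$. Indeed, take a valid inequality with integer coefficients and $\beta\le r$, and replace its negative coefficients by zero. This strengthens the inequality, and keeps it valid because subfamilies of packings are packings. Every remaining nonzero coefficient is at least 1, so the result is $r$-narrow.

The upper bound, on the other hand, uses only rank inequalities with right-hand side at most $r$. Our bounds on $\Gamma_r(m)$ therefore hold for every class of inequalities between these two.

### 3.1. Related work

The factor $\sqrt m$ is classical. Aharoni, Erdős and Linial [1] bound the gap of the plain relaxation for unit prices, and Lehmann, O'Callaghan and Shoham [10] give a greedy $\sqrt m$-approximation with prices. Mu'alem and Nisan [12] improve the latter by any constant factor by enumerating small sets of winners. Approximation within $m^{1/2-\varepsilon}$ is hard under standard assumptions [10]. Such hardness results concern the exponent of $m$, and do not determine a gap up to a constant factor.

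Strengthened relaxations have mostly been analyzed for bundles of size at most $k$, without constraints (2). The plain gap is at most $k-1+1/k$ by Füredi, Kahn and Seymour [7]. The closest earlier result is due to Chan and Lau [2]. They show that clique inequalities reduce the gap to at most $(k+1)/2$ for unit prices, by comparing a fractional solution with a packing that no small exchange improves. Our upper bound extends this idea with prices and random exchanges.

Singh and Talwar [14] reach $(k+1)/2$ with $O(k^2)$ rounds of Chvátal–Gomory cuts, and Eisenbrand et al. [4] with $O(\log k)$ rounds. Hajiaghayi and Mittal [8] give a stronger local relaxation with gap $k/4+O(\sqrt k)$ for unit prices, together with asymptotically matching hardness. We are not aware of an earlier determination of the order of $\Gamma_r(m)$ for growing $r$, or of its leading constant for any $r\ge1$.

Two ideas in our examples come from extremal combinatorics. Placing complete multipartite graphs on a geometry without triangles is a method of Dudek and Rödl [3] for the problem of Erdős and Rogers [5]. Here such a graph has to be the compatibility graph of bundles, with almost no assets beyond those of a plane. The induction in section 3.4 is in the spirit of the high-dimensional Hoffman bound of Filmus, Golubev and Lifshitz [6].

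### 3.2. What rank inequalities guarantee

We first charge a uniform price for each asset and take a best packing for the reduced bids. The rank inequalities then show that this packing accounts for almost all other bids.

**Theorem 1.** For all $m\ge1$, $r\ge0$ and real $L\ge1$,
$$\Gamma_r(m)\le\sqrt{\frac m{p^2}+\frac{4m}{pL}}+2e^L\log_2(pL)+\ln p+2 .$$

**Proof.** Scale the prices so that the integer optimum is 1, and let $x\in P_r$.

*Expensive bids.* For $\tau\ge1/p$, a packing of bids with $b_T>\tau$ has fewer than $1/\tau\le p$ members. A rank inequality therefore gives $x(\{T\mid b_T>\tau\})\le1/\tau$. Hence
$$\sum_{T:\,b_T>1/p}b_Tx_T\le\frac1p\cdot p+\int_{1/p}^1\frac{d\tau}{\tau}=1+\ln p .$$

*Reduced prices.* Fix $\theta>0$ and put $w_T=b_T-\theta|S_T|$. Let $\mathcal L$ be the family of bids with $b_T\le1/p$ and $w_T>0$. Summing (1) gives $\sum_T|S_T|x_T\le m$, so
$$b\cdot x\le1+\ln p+\theta m+\sum_{T\in\mathcal L}w_Tx_T.\tag{3}$$
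It remains to bound the last sum, for which we may assume $\mathcal L\neq\emptyset$. Let $M\subseteq\mathcal L$ be a packing that maximizes $W=w(M)$. For $T\in\mathcal L$, let $N(T)$ be the set of members of $M$ that conflict with $T$. It is nonempty by the choice of $M$. For $J\subseteq M$ define
$$\mathcal F_J=\{T\in\mathcal L\mid N(T)\subseteq J,\ p\,w_T>w(J)\}.$$
If $\mathcal F_J$ contained $p$ compatible bids, exchanging them for $J$ would improve $M$. So $\nu(\mathcal F_J)\le r$, and
$$x(\mathcal F_J)\le r\qquad\text{for all }J\subseteq M.\tag{4}$$
Put $y=2W/(pL)$ and $d_T=w_T-w(N(T))/p$. Call $T\in\mathcal L$ *good* if $d_T\le y|N(T)|$, and *bad* otherwise.

*Bad bids.* A bad bid has $y<d_T\le W$. Divide the bad bids into classes $d<d_T\le2d$, where $d=y,2y,4y,\dots$. At most $\log_2(pL)$ classes are nonempty. Fix one of them. Let $J$ contain each member of $M$ independently with probability $\pi=\min\{1,pd/(2W)\}$.

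A bid $T$ of the class has $|N(T)|<2d/y$. If $\pi<1$, then $2d/y=2\pi L$, and $N(T)\subseteq J$ holds with probability at least $\pi^{2\pi L}\ge e^{-2L/e}\ge e^{-L}$. If $\pi=1$, it holds with certainty. The variable $w(J\setminus N(T))$ is independent of this event and has mean at most $pd/2$. So it is at most $pd$ with probability at least $1/2$. When both events occur,
$$w(J)<w(N(T))+p\,d_T=p\,w_T,$$
and thus $T\in\mathcal F_J$. Taking expectations in (4) shows that the class has $x$-mass at most $2re^L$. Since $w_T\le1/p$, the bad bids contribute at most $2e^L\log_2(pL)$ to (3).

*Good bids.* A good bid satisfies $w_T\le\sum_{U\in N(T)}(w_U/p+y)$. By (1) and (2), the bids that conflict with $U$ have $x$-mass at most $|S_U|+1$. The good bids therefore contribute at most
$$\sum_{U\in M}\Big(\frac{w_U}p+y\Big)(|S_U|+1)\le1+\frac1p\sum_{U\in M}w_U|S_U|+\frac{4W}{pL}\sum_{U\in M}|S_U| .$$
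From $w_U+\theta|S_U|=b_U\le1/p$ we get $w_U|S_U|\le b_U^2/(4\theta)\le b_U/(4\theta p)$. From $W+\theta\sum_{U\in M}|S_U|=b(M)\le1$ we get $W\sum_{U\in M}|S_U|\le1/(4\theta)$. So the contribution is at most
$$1+\frac1{4\theta}\Big(\frac1{p^2}+\frac4{pL}\Big).$$
Insert both contributions in (3) and minimize over $\theta$. $\square$

For $r=0$ and $L=\frac14\ln m$ this is the familiar bound $(1+o(1))\sqrt m$. An affine plane attains it: let the points be the assets, and let each parallel class be a bidder who bids 1 for each of its lines.

### 3.3. The case of small right-hand sides

We modify the plane so that some lines can pass through a common point without conflict. This has to happen often enough to defeat all $r$-narrow inequalities, and yet no packing may have more than $p$ members. The following lemma ensures the second requirement.

Let $s$ be an odd prime and $q=s^6$. Let $K\subset E\subset F$ be the fields with $s$, $s^2$ and $q$ elements.

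**Lemma 1.** There are a $K$-subspace $V\subset F$ with $s^5$ elements and nonzero elements $w_\sigma\in V$, $\sigma\in F$, with the following property. The vectors $v_\sigma=(w_\sigma,\sigma w_\sigma)\in F^2$ satisfy no relation
$$\lambda_1v_{\sigma_1}+\lambda_2v_{\sigma_2}+\lambda_3v_{\sigma_3}=0\tag{5}$$
with distinct $\sigma_1,\sigma_2,\sigma_3$ and nonzero $\lambda_1,\lambda_2,\lambda_3\in K$.

**Proof.** Identify $F$ with $E^3$ as a vector space over $E$, and fix a nonsquare $\xi\in E$. For $\sigma=(\alpha,\beta,\gamma)$ put $c(\sigma)=\gamma-\alpha^2+\xi\beta^2$. Choose an injective $K$-linear map $\varphi:K\times E\times E\to F$, let $V$ be its image, and set
$$w_\sigma=\varphi\big(1,c(\sigma),c(\sigma)^2\big).$$

Suppose that (5) holds, and write $c_i=c(\sigma_i)$. The first coordinate of (5) shows that $\sum_i\lambda_ig(c_i)=0$ for every polynomial $g$ over $E$ of degree at most 2. If the $c_i$ are not all equal, then one of them, say $c_1$, differs from both others. Taking $g(t)=(t-c_2)(t-c_3)$ gives $\lambda_1=0$, a contradiction. So the $c_i$ are equal, and so are the $w_{\sigma_i}$.

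Now (5) reads $\sum_i\lambda_i=0$ and $\sum_i\lambda_i\sigma_i=0$. Thus the $\sigma_i$ lie on a line of $E^3$, with some direction $(\alpha,\beta,\gamma)\neq0$. On this line $c$ is a polynomial of degree at most 2 that takes one value three times, so it is constant. Its quadratic coefficient is $\xi\beta^2-\alpha^2$, which forces $\alpha=\beta=0$. Its linear coefficient is then $\gamma$, which forces $\gamma=0$. This is a contradiction. $\square$

**Theorem 2.** Uniformly for $2\le p\le m^{1/25}$, as $m\to\infty$,
$$\Gamma_r(m)\ge(1-o(1))\frac{\sqrt m}{p}.$$
The bound holds with all $r$-narrow inequalities added, for auctions with unit prices, at most $\sqrt m$ bidders and at most $m^2$ bids.

**Proof.** Let $s$ be the largest prime with $s^{12}+ps^{11}\le m$. By the prime number theorem $q=(1-o(1))\sqrt m$, and $p\le\sqrt s$ for large $m$. Put $t=\lceil2p\ln q\rceil$, so that $t=o(s)$.

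*Segments.* By a *line* we mean a set $\{(\alpha,\sigma\alpha+\tau)\mid\alpha\in F\}\subset F^2$, and $\sigma$ is its slope. Call the points of $Z=V\times F$ *special*. There are $s^{11}$ of them. A *segment* is a set $z+Kv_\sigma$ with $z\in Z$ and $\sigma\in F$. It consists of $s$ special points of one line of slope $\sigma$. The special points of each line are partitioned into $s^4$ segments, and there are $q|Z|/s$ segments in total.

*Labelings.* We need a list of $qs^2$ maps $f:\{1,\dots,s\}\to\{1,\dots,p\}$ with this property:

> $(\ast)$ For every set $A$ of $t$ positions and every $g:A\to\{1,\dots,p\}$, fewer than $s$ maps of the list differ from $g$ at all positions of $A$.

Choose the maps independently and uniformly. One map differs from $g$ on all of $A$ with probability $(1-1/p)^t\le q^{-2}$. So $(\ast)$ fails with probability at most
$$(p+1)^s\binom{qs^2}{s}q^{-2s}\le\big((p+1)\,es/q\big)^s<1 .$$
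Fix a list satisfying $(\ast)$. Number the points of each segment, so that the maps become labelings of that segment.

*The auction.* There is one bidder for each slope. The assets are the points of $F^2$ that are not special, and $p$ copies $(z,1),\dots,(z,p)$ of each special point $z$. This makes $q^2+(p-1)s^{11}\le m$ assets.

For every segment $I$, lying on the line $\Lambda$, and every labeling $f$ of the list there is a bid $(I,f)$ of price 1. It belongs to the slope of $\Lambda$, and its bundle consists of

1. the points of $\Lambda$ that are not special,
2. all copies of the special points of $\Lambda\setminus I$,
3. the copy $(z,f(z))$ of each $z\in I$.

Repeated labelings give identical bids, which is harmless. The number of bids is $(q|Z|/s)\,qs^2=q^4\le m^2$.

Bids with the same slope conflict. Two lines with different slopes meet in exactly one point $z$. Bids $(I,f)$ and $(I',f')$ on such lines are compatible if and only if $z\in I\cap I'$ and $f(z)\ne f'(z)$.

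*The integer optimum is at most $p$.* Consider three compatible bids, with slopes $\sigma_1,\sigma_2,\sigma_3$, whose segments meet pairwise in $z_{12},z_{13},z_{23}$. If two of these points coincide, all three do. If they are distinct, then
$$(z_{12}-z_{13})+(z_{23}-z_{12})+(z_{13}-z_{23})=0$$
is a relation (5), which Lemma 1 excludes. So in a packing with at least two bids all segments pass through one point. They have distinct labels at that point, and hence there are at most $p$ of them.

*The fractional solution.* Let $x^\circ$ spread a total mass of $q$ uniformly over the bids. Each segment receives $s/|Z|$ and each line receives $1/q$. Every point lies on $q$ lines and every slope has $q$ lines, so $x^\circ\in P$. We claim that every $r$-narrow inequality $a\cdot x\le\beta$ satisfies
$$a\cdot x^\circ\le\kappa\beta,\qquad\kappa=\frac s{s-t}+\frac1s=1+o(1).\tag{6}$$
Given the claim, $x^\circ/\kappa$ lies in $P_r$ and has value $q/\kappa$, which proves the theorem.

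Fix a special point $z$. Form the complete bipartite graph between the $q$ lines through $z$ and the $p$ labels. The weight of the edge $(\Lambda,\ell)$ is the largest coefficient $a_{(I,f)}$ with $z\in I\subseteq\Lambda$ and $f(z)=\ell$, or zero if there is no such bid.

A matching of edges of positive weight yields a packing in the support of $a$. It therefore has weight at most $\beta$, and at most $r=p-1$ edges. Thus some maximum weight matching leaves a label $g(z)$ uncovered. By Egerváry's theorem [13, chapter 17] there are nonnegative node values whose sum is the maximum weight of a matching, and such that the values of the two ends of an edge add up to at least its weight. By complementary slackness the label $g(z)$ has value zero. Writing $u_z(\Lambda)$ for the values of the lines, we obtain
$$\sum_{\Lambda\ni z}u_z(\Lambda)\le\beta,\qquad\text{and}\qquad a_{(I,f)}\le u_z(\Lambda)\ \text{ if }z\in I\subseteq\Lambda\text{ and }f(z)=g(z).\tag{7}$$

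Now fix a segment $I$ on a line $\Lambda$, and put $u(I)=\sum_{z\in I}u_z(\Lambda)$. Let $A$ consist of $t$ points of $I$ with the smallest values $u_z(\Lambda)$. Each of these values is at most $u(I)/(s-t)$. By $(\ast)$, all but a fraction $1/(qs)$ of the bids on $I$ agree with $g$ somewhere on $A$. By (7), these bids have coefficient at most $u(I)/(s-t)$. The remaining bids have coefficient at most $\beta$, since a single bid is a packing.

Every pair of a special point and a line through it belongs to exactly one segment. So $\sum_Iu(I)\le|Z|\beta$ by (7), and
$$a\cdot x^\circ\le\frac s{|Z|}\sum_I\frac{u(I)}{s-t}+q\cdot\frac\beta{qs}\le\kappa\beta .$$
This proves (6). $\square$

The points at infinity of the plane are supplied by constraints (2). They are the artificial assets that van Hoesel and Müller use to express the limit of one bid per bidder. Adding these $q$ assets explicitly proves the same asymptotic bound for auctions without that limit.

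### 3.4. The case of large right-hand sides

Once $r$ exceeds a large multiple of $\ln m$, random bundles give a larger gap than the plane. The work lies in verifying all $r$-narrow inequalities, because their coefficients may depend on the random choice. We do this by building a packing one bid at a time.

**Theorem 3.** If $m$ is sufficiently large and $10\ln m\le p\le m/(100\ln m)$, then
$$\Gamma_r(m)\ge\frac1{125}\sqrt{\frac m{p\ln m}} .$$
The bound holds with all $r$-narrow inequalities added, for auctions with unit prices and $m^{13}$ bids, one per bidder.

**Proof.** Put $h=\lfloor\sqrt{mp/\ln m}\rfloor$, $k=\lfloor m/h\rfloor$ and $\rho=k/h$. For large $m$,
$$10p\le h\le m,\qquad0.9\,\frac{\ln m}p\le\rho\le1.1\,\frac{\ln m}p\le0.11 .$$

*The auction.* Take $k$ groups of $h$ assets. A bundle contains one asset from each group, so the bundles form the set $\Omega=\{1,\dots,h\}^k$. Draw $n=m^{13}$ bundles independently and uniformly. Each is the bid, at price 1, of a separate bidder. A *box* is a product subset of $\Omega$. With positive probability both of the following hold.

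(a) For every box, the fraction of the bids that lie in it differs from its uniform measure by at most $m^{-6}$.

(b) Every packing has at most $30p$ members.

There are at most $2^m$ boxes, so by Hoeffding's inequality (a) fails with probability at most $2^m\cdot2e^{-2m}$. For (b), put $v=1+\lceil2\ln(2n)/\rho\rceil$, which is at most $30p$ for large $m$. The expected number of packings of size $v$ is at most
$$n^ve^{-\rho v(v-1)/2}\le2^{-v}.$$
Fix an auction that satisfies (a) and (b).

*An eigenvalue bound.* Let $M$ be a packing of size $j\le r$. The bundles disjoint from all members of $M$ form a box $\Omega_M$ with sides of size $h-j$. Its measure is
$$\mu_j=(1-j/h)^k\ge e^{-2\rho j}\ge m^{-3}.$$
Let $u$ be the uniform probability measure on $\Omega_M$. Let $\omega=\omega_M$ give mass $1/(n\mu_j)$ to each bid in $\Omega_M$. By (a), $u$ and $\omega$ differ by at most $m^{-3}$ on every box contained in $\Omega_M$. In particular, $\omega$ has total mass at most 2. Define on $\Omega_M$ the symmetric kernel
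$$D(T,T')=\frac{\mathbf 1[T\text{ and }T'\text{ are disjoint}]}{\chi}-1,\qquad\chi=\frac{\mu_{j+1}}{\mu_j}=\Big(1-\frac1{h-j}\Big)^k\ge\frac12 .$$
On $L^2(u)$, the kernel $D+1$ gives the $k$-th tensor power of the random walk on a complete graph with $h-j$ nodes. Subtracting 1 removes the constant eigenfunction, so $D$ has operator norm $\lambda=1/(h-j-1)$ on $L^2(u)$. We show that
$$D\text{ has operator norm at most }2\lambda\text{ on }L^2(\omega).\tag{8}$$

For $X,Y\in\Omega_M$ put
$$G(X,Y)=\int D(X,T)D(T,Y)\,du(T),\qquad\widehat G(X,Y)=\int D(X,T)D(T,Y)\,d\omega(T).$$
As a function of $T$, the integrand is a linear combination of four indicators of boxes. The absolute values of the coefficients sum to $(1+1/\chi)^2\le9$. Hence $|G-\widehat G|\le\delta$ everywhere, where $\delta=9m^{-3}\le\lambda^2$.

Let $R:L^2(\omega)\to L^2(u)$ be the integral operator with kernel $D$. On $L^2(u)$ the operator $RR^*$ has kernel $\widehat G$, while the kernel $G$ has norm $\lambda^2$. So $\|RR^*\|\le\lambda^2+\delta$. On $L^2(\omega)$ the operator $R^*R$ has the same norm and has kernel $G$, while the square of $D$ has kernel $\widehat G$. That square therefore has norm at most $\lambda^2+\delta+2\delta\le4\lambda^2$. This proves (8).

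*The fractional solution.* Let $a\cdot x\le\beta$ be $r$-narrow. For a packing $M$ define $\Phi(M)=\int a\,d\omega_M$. If $|M|\le r$ and $T$ is a bid in $\Omega_M$, the definition of $\chi$ gives
$$\Phi(M\cup\{T\})=\Phi(M)+(Da)(T),$$
where $D$ acts on $L^2(\omega_M)$. By (8),
$$\int a_T\big((Da)(T)+2\lambda a_T\big)\,d\omega_M(T)\ge0 .$$
Note that $\lambda\le2/h$. So if $\Phi(M)>0$, there is a bid $T$ in $\Omega_M$ with $a_T>0$ and
$$\Phi(M\cup\{T\})\ge\Phi(M)-4a_T/h .$$

Start with $M=\emptyset$, and add such bids as long as $\Phi(M)>0$. The chosen bids form a packing in the support of $a$. The process therefore stops after at most $r$ steps, with $\Phi(M)=0$. Consequently
$$\frac1n\sum_Ta_T=\Phi(\emptyset)\le\frac4h\,a(M)\le\frac{4\beta}h .$$
Thus the constant vector $x_T=h/(4n)$ satisfies every $r$-narrow inequality. These include (1) and (2), since $r\ge1$. Its value is $h/4$, so by (b) the gap is at least $h/(120p)$. This implies the stated bound. $\square$

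## 4. Consequences for cutting plane methods

The three bounds fit together as follows.

**Theorem 4.** Fix $\varepsilon>0$. Uniformly for $1\le r\le m^{1-\varepsilon}$, as $m\to\infty$,
$$\Gamma_r(m)=\Theta\left(\frac{\sqrt m}{r+1}+\sqrt{\frac m{(r+1)\ln m}}\right),$$
with constants that depend only on $\varepsilon$. If $r=o(\log m)$, then
$$\Gamma_r(m)=(1+o(1))\,\frac{\sqrt m}{r+1}.$$

**Proof.** Apply Theorem 1 with $L=\frac14\ln(m/p)$, which is at least $\frac\varepsilon5\ln m$ for large $m$. The terms outside the square root are $O((m/p)^{1/4}\ln m)$. This is $o(\sqrt{m/(p\ln m)})$, because $m/p\ge m^\varepsilon/2$. Hence
$$\Gamma_r(m)\le\frac{\sqrt m}p+O\left(\sqrt{\frac m{p\ln m}}\right).$$
If $p\le10\ln m$, the second term is $O(\sqrt m/p)$, and Theorem 2 gives the lower bound. If $p=o(\log m)$, the second term is $o(\sqrt m/p)$, which gives the leading constant. If $p\ge10\ln m$, the first term is at most $\sqrt{m/(p\ln m)}$, and Theorem 3 gives the lower bound. $\square$

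By Theorem 3, the formula $(1+o(1))\sqrt m/(r+1)$ fails for $r=\lceil C\ln m\rceil$ when $C$ is a large constant. The range given for it is thus best possible up to the behavior at $r=\Theta(\log m)$.

A solver may also derive new inequalities from those it has already added, and such inequalities can have large right-hand sides. Put $P^{(0)}=P$. Let $P^{(i)}$ be the set of points that satisfy $c\cdot x\le\lfloor\delta\rfloor$ whenever $c$ is integral and $c\cdot x\le\delta$ holds on $P^{(i-1)}$. This is the result of $i$ rounds of Chvátal–Gomory cuts. Rounding has little effect on a large right-hand side, an observation used in [4,11], and it lets us transfer the examples.

**Corollary 1.** For every $t\ge1$, the worst-case integrality gap of $P^{(t)}$ over auctions with at most $m$ assets is at least $\Gamma_t(m)/e$.

**Proof.** Put $\lambda=(t+1)/(t+2)$, so that $\lambda^t\ge1/e$. We show by induction on $i$ that $\lambda^ix\in P^{(i)}$ for every $x\in P_t$. The case $i=0$ is clear.

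Consider a cut $c\cdot x\le\lfloor\delta\rfloor$ of round $i$, and note that it is a valid inequality. If $\lfloor\delta\rfloor\le t$, it holds on $P_t$, which contains $\lambda^ix$. Otherwise $\lambda\delta\le\lambda(\lfloor\delta\rfloor+1)\le\lfloor\delta\rfloor$, and the induction hypothesis gives $c\cdot\lambda^ix\le\lambda\delta\le\lfloor\delta\rfloor$. $\square$

**Corollary 2.** Fix $0<\alpha<1/2$. The least $r$ with $\Gamma_r(m)\le m^{1/2-\alpha}$ is $\Theta(m^{2\alpha}/\log m)$. Guaranteeing this gap by Chvátal–Gomory cuts takes $\Omega(m^{2\alpha}/\log m)$ rounds.

**Proof.** The gaps are nonincreasing in $r$ and in the number of rounds. Apply Theorem 4 with $\varepsilon=1-2\alpha$ and with $r$ a small or a large constant multiple of $m^{2\alpha}/\ln m$, and then use Corollary 1. $\square$

These statements concern the worst case of the bound at the root of a branch-and-bound tree. They do not conflict with the good performance of clique inequalities on practical instances. They do show that no separation routine, however powerful, can give a better guarantee while it stays within these classes of inequalities.

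## 5. Conclusions

We have measured how far the relaxation of van Hoesel and Müller can be improved by valid inequalities with integer coefficients and bounded right-hand side. Clique inequalities lower the worst-case gap from $(1+o(1))\sqrt m$ to $(1+o(1))\sqrt m/2$. Right-hand sides up to $r$ gain a factor of asymptotically $r+1$ while $r=o(\log m)$. From $r\approx\log m$ up to $m^{1-\varepsilon}$ they gain a factor of order $\sqrt{r\log m}$. Throughout this range, general coefficients improve the guarantee of the rank inequalities by at most a constant factor, and for $r=o(\log m)$ they do not change its leading term.

Two questions remain open. We do not know the leading constant once $r$ is of order $\log m$ or larger. We have also not determined the order of the gap for $r=m^{1-o(1)}$. There Theorem 1 suggests that $\ln m$ should be replaced by $\ln(m/r)$, and a matching example would need far fewer bids than the one in Theorem 3.
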